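# The Minimax Regret of Multi-task Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization of related tasks that arrive one at a time, when the objective has bounded norm in the reproducing kernel Hilbert space of a multi-task kernel. For a single task, the minimax regret is $\sqrt{T\gamma_T}$ up to logarithms, where $\gamma_T$ is the maximum information gain. We show that this rule fails for multiple tasks, and we find the rule that replaces it. We define a *shared information gain* $\gamma_T^\star$ and give an algorithm with regret $\tilde O(\sqrt{T\gamma_T^\star})$ for an arbitrary kernel. For scalar feedback we prove a matching lower bound. It holds for every kernel if the learner may pass a round, and for separable and Matérn kernels without that option. This determines the optimal dependence of the regret on the inter-task structure. For Matérn kernels, the optimal exponent never exceeds the larger of $3/4$ and the single-task exponent, whereas the exponent of $\sqrt{T\gamma_T}$ tends to $1$ with the dimension of the task space.

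## 1 Introduction

Bayesian optimization (BO) is often applied to many related problems: one model is tuned on many datasets, or one product is adapted to many users. A multi-task kernel lets an observation on one task inform the others (Krause and Ong, 2011; Swersky et al., 2013). The basic theoretical question is how the attainable regret depends on this kernel.

Chowdhury and Gopalan (2020) bounded the regret of multi-task BO through the maximum information gain $\gamma_T$ of the joint kernel, and asked whether the resulting dependence on the inter-task structure is optimal. In their model, every query reveals all tasks. The same question arises when a query reveals only the current task, so that all transfer must pass through the kernel. This second model is also known as the contextual kernel bandit. Its standard benchmark is $\tilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013), a rate now known to be optimal for a single task under every non-constant continuous kernel (Ma and Scarlett, 2026).

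We show that $\gamma_T$ is the wrong quantity once there are many tasks. A peak hidden in one task costs regret only in the rounds of that task, and peaks hidden in many tasks must share one norm budget. Our contributions are as follows.

- We define the shared information gain $\gamma_T^\star$, which accounts for this effect. It is at most a constant times $\gamma_T$ for normalized kernels, and can be polynomially smaller.
- We develop an algorithm, multi-task shrinkage and elimination (MT-SE), with regret $\tilde O(\sqrt{T\gamma_T^\star})$. It covers both feedback models and all Lipschitz scalarizations, and needs only finite noise variance.
- We prove a matching lower bound for scalar feedback, kernel by kernel. No eigenvalue decay, stationarity or separability is assumed.
- We compute the minimax regret for separable kernels with an arbitrary task matrix, and for Matérn kernels. For oblivious contexts, we also close the gap between the $K^{1/2}T^{3/4}$ upper bound and the $K^{1/4}T^{3/4}$ lower bound of Abe and Long (1999).

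**Related work.** Regret bounds based on $\gamma_T$ go back to Srinivas et al. (2010). Multi-task versions are given by Krause and Ong (2011), Deshmukh et al. (2017) and Sessa et al. (2023). Reductions to regression (Abe and Long, 1999; Foster and Rakhlin, 2020) can beat $\sqrt{T\gamma_T}$ when the number $K$ of actions is small, but they pay a factor $\sqrt K$. The general upper and lower bounds of Foster et al. (2021) differ by an estimation complexity, which is polynomial in $T$ for kernels such as Matérn. Single-task lower bounds are due to Scarlett et al. (2017) and, for general kernels, Ma and Scarlett (2026). We use the latter's construction of a peak from an optimal design. Contexts that adapt to the learner form a different problem (Jin, 2026), which we do not treat.

## 2 Problem statement

Let $\Lambda$ be any set of tasks, $\mathcal X$ a compact metric space, and $f:\Lambda\times\mathcal X\to\mathbb R^m$ an unknown function. A sequence $\lambda_1,\dots,\lambda_T\in\Lambda$ is fixed in advance. In round $t$, the learner sees $\lambda_t$, chooses $x_t\in\mathcal X$, and observes
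$$y_t=f(\lambda_t,x_t)+\epsilon_t .$$
The noise vectors are independent and centred, with $\mathbb E\,\epsilon_t\epsilon_t^\top\preceq I_m$. Randomly drawn tasks are covered by conditioning on the sequence.

**Performance metric.** Each task has a known scalarization $s_\lambda:\mathbb R^m\to\mathbb R$, which is $1$-Lipschitz in the Euclidean norm. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_{x}s_{\lambda_t}(f(\lambda_t,x))-s_{\lambda_t}(f(\lambda_t,x_t))\Big].$$
We speak of *scalar feedback* when $m=1$ and $s_\lambda(y)=y$.

**Regularity assumptions.** Let $\Gamma$ be a known $m\times m$ matrix-valued kernel on $\Lambda\times\mathcal X$, continuous in its $\mathcal X$-arguments, with $\|\Gamma(z,z)\|\le\kappa$ for some $\kappa\ge1$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), with features $\Phi_{\lambda,x}:\mathbb R^m\to\mathcal H$, so that $f(\lambda,x)=\Phi_{\lambda,x}^\top f$. We assume
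$$\|f\|_{\mathcal H}\le1,\qquad \|f(\lambda_t,x)\|_2\le1\quad\text{for all }t,x. \tag{1}$$
A norm bound $b$ is handled by replacing $\Gamma$ with $b^2\Gamma$. The minimax regret $R_T^\star$ is the infimum over algorithms of the worst case of $R_T$ over these functions, task sequences and noise laws.

We assume that each task has a set $\mathcal X_\lambda\subseteq\mathcal X$ of at most $K$ points whose features form a $(1/T)$-net of $\{\Phi_{\lambda,x}:x\in\mathcal X\}$ in operator norm. One can take $K=|\mathcal X|$ for finite domains, and $K$ polynomial in $T$ for Hölder kernels on $[0,1]^d$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(\kappa KT)$, and never hide the number of tasks. The constants $c,C>0$ are universal unless stated otherwise.

**Examples of multi-task kernels.** If $\Gamma$ does not depend on the task, then $f(\lambda,x)=f(x)$ is a vector of $m$ objectives and $\lambda$ only selects a scalarization. This is the model of Chowdhury and Gopalan (2020).

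Under scalar feedback, the standard choice is the separable kernel, or intrinsic coregionalization model (ICM),
$$\Gamma((\lambda,x),(\lambda',x'))=B_{\lambda\lambda'}\,k(x,x'),$$
where $B$ is a positive semi-definite task matrix. Observing only a linear scalarization of a vector objective with kernel $\Gamma_0$ gives the scalar kernel $\lambda^\top\Gamma_0(x,x')\lambda'$.

## 3 Our approach

### 3.1 The shared information gain

A *design* is a family $\mu=(\mu_\lambda)_{\lambda\in\Lambda}$ of finite measures on $\mathcal X$, of which finitely many are nonzero. Define
$$w_\lambda=\mu_\lambda(\mathcal X),\qquad S(\mu)=\sum_\lambda\int\Phi_{\lambda,x}\Phi_{\lambda,x}^\top\,d\mu_\lambda(x),\qquad |\mu|=\sum_\lambda\sqrt{w_\lambda}.$$
We call $|\mu|$ the *cost* of the design. The shared information gain is
$$\gamma_T^\star=\sup\Big\{\log\det\big(I+S(\mu)\big):\ \sum\nolimits_\lambda\sqrt{w_\lambda}\le\sqrt T\Big\}. \tag{2}$$

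The usual information gain corresponds to the weaker constraint $\sum_\lambda w_\lambda\le T$. Under (2), each of $M$ equally weighted tasks receives mass $T/M^2$ instead of $T/M$. One factor $M$ divides the rounds, and the other divides the squared norm of $f$. Equivalently, by Cauchy–Schwarz, (2) is the usual gain, over fractional designs, of the kernel $\sqrt{p(\lambda)p(\lambda')}\,\Gamma$ for the worst distribution $p$ on tasks.

### 3.2 Algorithm: multi-task shrinkage and elimination (MT-SE)

Confidence intervals that are valid in every round are too wide for our purpose, because any one task could hold the entire norm of $f$. We use an estimator that is accurate on average over rounds. It combines ridge estimates across all dyadic regularizers, and shrinks each increment in the directions that the current task could measure by itself.

Assume that $T$ is a power of two. This costs only a constant, since $\gamma^\star_{2T}\le2\gamma_T^\star$. Given $\gamma\ge\max\{1,\gamma_T^\star\}$, set
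$$\ell=1+\log_2T,\qquad \eta=\log(3K),\qquad \rho=\ell\sqrt{\eta\gamma T}.$$
There are $\ell$ levels, $N=1,2,4,\dots,T$. Each level keeps its own operator $S$, initially zero, and its own list of observations. At level $N$, the index $r$ ranges over $\{1,2,4,\dots,N\}$. Within round $t$ we write $\Phi_x=\Phi_{\lambda_t,x}$.

**Algorithm 1 (MT-SE).** In round $t$, set $\mathcal A=\mathcal X_{\lambda_t}$. For $N=1,2,4,\dots,T$, do the following until a query is made.

1. *Design.* For a distribution $\pi$ on $\mathcal A$, let $\Sigma_\pi=\sum_x\pi(x)\Phi_x\Phi_x^\top$. Choose $\pi$ to maximize
$$\sum_r\frac rN\log\det\Big(I+\frac1rS+\frac N{r^2}\Sigma_\pi\Big).$$
Put $\Sigma=\Sigma_\pi$ and $g=\sum_r\operatorname{tr}\big[\Sigma\,(rI+S+\tfrac Nr\Sigma)^{-1}\big]$.
2. *Sample.* If $g>\ell\gamma/N$, call the round *forced* at this level and set $q=1$. Otherwise set $q=N/T$. Update $S\leftarrow S+q\Sigma$. Then, with probability $q$, query $x_t\sim\pi$, add $(\Phi_{x_t},y_t)$ to this level's list, and end the round.
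3. *Eliminate.* If no query was made, compute $\hat f$ from (3) below. Keep those $x\in\mathcal A$ for which $s_{\lambda_t}(\hat f(x))$ is within $\rho/N$ of its maximum over $\mathcal A$.

The last level always makes a query. To define the estimator, use the updated $S$ and put
$$V_r=rI+S,\qquad W_r=V_r+\tfrac Nr\Sigma,\qquad Q=\sum_rW_r^{-1}V_r\big(V_r^{-1}-V_{2r}^{-1}\big),$$
with the convention $V_{2N}^{-1}=0$. Then
$$\hat f(x)=\sum_{(\Phi,y)\text{ in the list}}\operatorname{clip}\big(\Phi_x^\top Q\,\Phi y\big), \tag{3}$$
where clip is the projection onto the Euclidean ball of radius $\ell\sqrt{\gamma/(N\eta)}$.

Several ingredients are borrowed. Separate data for separate levels is due to Auer (2002), and sampling in inverse proportion to the gap to Abe and Long (1999). Robust estimation on a regularized design follows Camilleri et al. (2021), with truncation as in Chowdhury and Gopalan (2019). Including the current round in $S$ follows Vovk (2001) and Azoury and Warmuth (2001). The new elements are the operator $Q$ and the design that accompanies it.

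**Computational complexity.** All operations take place in the span of at most $mKT$ vectors and can be carried out on the Gram matrix. Each level needs one concave maximization over a simplex and $O(\ell)$ matrix inversions per round.

## 4 Theoretical results

We begin with the guarantee for the estimator. All proofs are in the appendix.

If round $t$ reaches level $N$ and is not forced there, let
$$e_{t,N}=\max_{x\in\mathcal A}\|\hat f(x)-f(\lambda_t,x)\|_2,$$
evaluated after step 2, whether or not a query was made. Otherwise let $e_{t,N}=0$.

**Theorem 1 (Multi-task estimation).** *At every level $N$, fewer than $N$ rounds are forced, and*
$$\mathbb E\sum_{t=1}^Te_{t,N}^2\le C\rho^2/N .$$

Thus about $N$ observations give an average squared error of $\tilde O(\gamma/N)$, uniformly over the remaining actions of the current task.

### 4.1 Regret bounds

**Theorem 2 (Regret of MT-SE).** *For every kernel and every task sequence, MT-SE with $\gamma\ge\max\{1,\gamma_T^\star\}$ satisfies*
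$$R_T\le C\,\ell^2\sqrt{T\gamma\log(3K)}.$$

For the converse, call $x$ a *null action* of task $\lambda$ if $\Phi_{\lambda,x}=0$. Allowing the learner to pass a round for reward zero adds a null action to any kernel, and leaves $\gamma_T^\star$ unchanged. Let $L=\log(e\kappa T)$.

**Theorem 3 (Lower bound).** *Consider scalar feedback, and suppose that $\gamma:=\min\{\gamma_T^\star,T\}\ge1$. Assume either that every task has a null action, or that $\gamma\ge12\sqrt{\kappa T}$. Then*
$$R_T^\star\ge c\,L^{-2}\sqrt{T\gamma}.$$
*The bound holds with standard Gaussian noise and with tasks drawn independently from a known distribution.*

Under the hypotheses of Theorem 3, the two bounds give
$$\boxed{\,R_T^\star=\tilde\Theta\big(\min\{T,\sqrt{T\gamma_T^\star}\}\big).}$$
Some non-degeneracy condition is necessary: if $\Phi_{\lambda,x}$ does not depend on $x$, every algorithm has zero regret.

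Let $\gamma_T=\frac12\sup\log\det(I+G_T)$ be the usual maximum information gain, where $G_T$ ranges over the block Gram matrices of $T$ task–action pairs.

**Lemma 1.** *If $\kappa=1$, every design with $\sum_\lambda w_\lambda\le T$ has $\log\det(I+S(\mu))\le6\gamma_T$. In particular, $\gamma_T^\star\le6\gamma_T$.*

**Remark 1.** In the model of Chowdhury and Gopalan (2020), Theorem 2 and Lemma 1 give expected regret $\tilde O(\sqrt{T\gamma_T})$ under independent noise. Their high-probability bound has an additional factor $(\sum_t\|\Gamma_t(x_t,x_t)\|)^{1/2}$, where $\Gamma_t$ is the posterior covariance. This factor can grow polynomially in $T$.

**Remark 2.** Suppose that every design of mass $w$ on a single task has log-determinant at most $Aw^a$, for some $a\ge1/2$ and all $w>0$. Subadditivity and $\sum w_\lambda^a\le(\sum\sqrt{w_\lambda})^{2a}$ give $\gamma_T^\star\le AT^a$. This holds however many tasks there are, and however unrelated. In contrast, $\gamma_T$ is linear in $T$ for infinitely many unrelated copies of one task.

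### 4.2 Inter-task structure in the regret

The following results concern scalar feedback. None of them requires an option to pass.

For a kernel $k$ on $\mathcal X$, let $h(w)$ be the largest log-determinant of a single-task design of mass $w$. For a task matrix $B$, let
$$\delta_j=\sup_{J\subseteq\Lambda,\ |J|=j}\det(B_{JJ})^{1/j},$$
with $\delta_j=0$ if $j>|\Lambda|$.

**Corollary 1 (ICM kernels).** *Let $k$ have rank at least two and $k(x,x)\le1$. Let $B$ be any task matrix with $1\le\sup_\lambda B_{\lambda\lambda}\le\kappa$. Put*
$$\Psi_T=\sup_{j\ge1}\ j\,h\big(T\delta_j/j^2\big).$$
*Then $\Psi_T\le\gamma_T^\star\le1+CL^2\Psi_T$. For $T\ge T_0(k)$, and with constants depending only on $k$,*
$$R_T^\star=\tilde\Theta\big(\min\{T,\sqrt{T\Psi_T}\}\big).$$

Up to logarithms, the task matrix therefore matters only through its largest principal minors.

For example, take $n$ tasks, a squared exponential $k$, and $B=\mathbf 1\mathbf 1^\top+\omega I_n$ with $0<\omega\le1$. Here $\delta_j=\omega(1+j/\omega)^{1/j}$ lies in $[\omega,2]$, and is $O(\omega+1/T)$ once $j\ge\log T$. Also $\log(1+w)\le h(w)\le w$, and $h$ grows polylogarithmically (Lemma 1 and Srinivas et al., 2010). Hence
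$$R_T^\star=\tilde\Theta\Big(\sqrt T+\min\big\{\sqrt{nT},\ \omega^{1/4}T^{3/4}\big\}\Big).$$
The benchmark $\sqrt{T\gamma_T}$ has $\omega^{1/2}T$ in place of $\omega^{1/4}T^{3/4}$.

**Corollary 2 (Matérn kernels).** *Let $\Lambda=[0,1]^p$ and $\mathcal X=[0,1]^d$, and let $\Gamma$ be a Matérn kernel of smoothness $\nu>0$ on the product. With constants depending on the kernel,*
$$R_T^\star=\begin{cases}\tilde\Theta\big(T^{\frac{\nu+d}{2\nu+d}}\big),&2\nu\le d,\\[3pt] \tilde\Theta\big(T^{\frac{2\nu+2d+3p}{4\nu+2d+4p}}\big),&2\nu>d.\end{cases}$$

The first rate is that of a single task. The second exponent is below $3/4$ for every $p$. For all $p\ge1$, both are strictly smaller than the exponent $\frac{\nu+d+p}{2\nu+d+p}$ of $\sqrt{T\gamma_T}$.

**Corollary 3 (Dimension-free linear bandits).** *Let a task be an arbitrary list of $K$ vectors in the unit ball of an infinite-dimensional Hilbert space, with linear rewards. For $2\le K\le T$, we have $R_T^\star=\tilde\Theta(K^{1/4}T^{3/4})$.*

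## 5 Concluding remarks

Under scalar feedback and the non-degeneracy condition of Theorem 3, the regret of multi-task BO is determined by the design problem (2). Three matters remain open. For vector feedback we prove only the upper bound, and do not claim that its dependence on $m$ is optimal. The factor $\sqrt{\log K}$ is significant when the domain has very high dimension. Finally, MT-SE needs to know the kernel, and the price of learning the inter-task structure from data is not addressed.

# Appendix

## A Preliminaries

For a positive semi-definite trace-class operator $A$, write $\operatorname{ld}(A)=\log\det(I+A)$. We also write $\|u\|_A^2=u^\top Au$. We use four standard facts.

**(F1)** The function ld is increasing, concave, subadditive and at most the trace. If orthogonal projections $P_j$ sum to $I$, then $\operatorname{ld}(A)\le\sum_j\operatorname{ld}(P_jAP_j)$ (Fischer's inequality).

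**(F2)** Inversion is operator convex. If $Y\succeq Z\succeq rI$ with $r>0$, and $Y-rI$ is trace class, then
$$\operatorname{tr}[(Y-Z)Y^{-1}]\le\log\det(Y/r)-\log\det(Z/r),\qquad Y^{-1}(Y-Z)Y^{-1}\preceq Z^{-1}-Y^{-1}.$$

**(F3)** (Bernstein's inequality; Pinelis, 1994.) Let $Z_i$ be independent centred vectors in a Hilbert space, with $\|Z_i\|\le a$ and $\sum\mathbb E\|Z_i\|^2\le b^2$. Then
$$\mathbb P\Big(\big\|\sum Z_i\big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2b^2+2au/3}\Big).$$

**(F4)** (Ledoux and Talagrand, 1991, Theorem 6.20.) Let $Z_i$ be independent centred vectors in a separable Banach space, with $\|Z_i\|\le a$. For $p\ge2$,
$$\Big(\mathbb E\big\|\sum Z_i\big\|^p\Big)^{1/p}\le Cp\Big(\mathbb E\big\|\sum Z_i\big\|+a\Big).$$

## B Analysis of MT-SE

### B.1 Estimation error (Proof of Theorem 1)

Fix a level $N$.

**Forced rounds.** Suppose that $N$ rounds are forced. Let $\Sigma_1,\dots,\Sigma_N$ be their design operators, and let $S_i$ be the value of $S$ in step 1 of the $i$-th such round. Then $S_i\succeq\sum_{j<i}\Sigma_j$.

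Fix $r$ and split $\{1,\dots,N\}$ into $r$ consecutive blocks of length $N/r$. Draw $i_b$ uniformly from block $b$, independently over blocks, and put
$$Y_b=rI+\frac Nr\sum_{b'\le b}\Sigma_{i_{b'}}.$$
For $i$ in block $b$, we have $rI+S_i\succeq\mathbb EY_{b-1}$. Convexity of inversion gives
$$\sum_{i\in\text{block }b}\operatorname{tr}\big[\Sigma_i(rI+S_i+\tfrac Nr\Sigma_i)^{-1}\big]\le\sum_{i\in\text{block }b}\mathbb E\operatorname{tr}\big[\Sigma_i(Y_{b-1}+\tfrac Nr\Sigma_i)^{-1}\big]=\mathbb E\operatorname{tr}\big[(Y_b-Y_{b-1})Y_b^{-1}\big].$$
By (F2), the sum over $b$ is at most $\mathbb E\operatorname{ld}\big(Nr^{-2}\sum_b\Sigma_{i_b}\big)$. The operator inside comes from a design of cost at most $r\sqrt{N/r^2}\le\sqrt T$, so this quantity is at most $\gamma$.

Summing over $r$, the values of $g$ in these $N$ rounds total at most $\ell\gamma$. But each exceeds $\ell\gamma/N$, a contradiction.

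**Independence.** Give every pair (round, level) its own independent random seed and its own copy of that round's noise. This does not change the law of the algorithm. Condition on all randomness of the levels below $N$.

The rounds that reach level $N$, and their sets $\mathcal A$, are now fixed. So are their designs, their probabilities $q$ and the operators $S$, because the update of $S$ ignores the outcome of the coin. For each such round $s$, let $I_s$ indicate a query at level $N$, with outcome $(\Phi_s,y_s)$. The vectors $I_s\Phi_sy_s$ are independent, with means $q_s\Sigma_sf$.

Consider an unforced round $t$ and $x\in\mathcal A$. The partial derivative of the objective in step 1 with respect to $\pi(x)$ is
$$\sum_r\operatorname{tr}\big[\Phi_x^\top(rI+S+\tfrac Nr\Sigma)^{-1}\Phi_x\big].$$
At the optimum it is at most its $\pi$-average, which is $g$. Updating $S$ only decreases it. Hence
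$$\sum_r\|W_r^{-1/2}\Phi_x\|_{\rm HS}^2\le g\le\ell\gamma/N. \tag{4}$$
Put $v=\ell\sqrt{\gamma/N}$, so that the clipping radius is $\tau=v/\sqrt\eta$.

**Noise.** The operator $D_r=I-V_rV_{2r}^{-1}$ commutes with $S$ and satisfies $0\preceq D_r\preceq I$. Thus $D_rSD_r\preceq W_r$. Since $Q^\top=\sum_rD_rW_r^{-1}$, (4) gives
$$\|S^{1/2}Q^\top\Phi_x\|_{\rm HS}\le\sum_r\|W_r^{-1/2}\Phi_x\|_{\rm HS}\le v.$$
Let $Z_s=I_s\Phi_x^\top Q\Phi_sy_s$ for $s\le t$. Given the queried point, $\mathbb E\,y_sy_s^\top\preceq2I_m$ by (1). Therefore
$$\sum_s\mathbb EZ_s=\Phi_x^\top QSf,\qquad \sum_s\mathbb E\|Z_s\|^2\le2v^2.$$
Since $\|Z-\operatorname{clip}Z\|\le\|Z\|^2/\tau$, clipping moves the mean of the sum by at most $2v\sqrt\eta$. Apply (F3) with $a=2\tau$ and $b^2=2v^2$, and take a union bound over $\mathcal A$:
$$\mathbb P\Big(\max_x\|\hat f(x)-\mathbb E\hat f(x)\|\ge zv\sqrt\eta\Big)\le2K\exp\Big(-\frac{\eta z^2}{4+4z/3}\Big).$$
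As $\eta=\log(3K)$, integration gives
$$\mathbb E\max_x\|\hat f(x)-\Phi_x^\top QSf\|^2\le C\eta v^2. \tag{5}$$

**Bias.** Put $f_r=rV_r^{-1}f$ for $r\le N$, and $f_{2N}=f$. Then $V_r^{-1}Sf=f-f_r$, also for $r=2N$. Using $I-W_r^{-1}V_r=\frac NrW_r^{-1}\Sigma$, we obtain
$$f-QSf=f_1+\sum_{r\le N}\frac NrW_r^{-1}\Sigma\,(f_{2r}-f_r).$$
Let $b_r=\frac Nr\|f_r\|_\Sigma^2$. Since $\|f\|_{\mathcal H}\le1$, we have $\|f_1\|_{W_1}^2\le1+b_1$. Since $\frac Nr\Sigma\preceq W_r$, the $r$-th summand has squared $W_r$-norm at most
$$\frac Nr\|f_{2r}-f_r\|_\Sigma^2\le4b_{2r}+2b_r.$$
By Cauchy–Schwarz and (4),
$$\max_x\|\Phi_x^\top(f-QSf)\|^2\le\frac{2\ell\gamma}N\Big(1+6\sum_{r\le2N}b_r\Big). \tag{6}$$

We now sum over rounds. For $r\le N$, let $V_{r,t}^-$ and $V_{r,t}$ be the values of $V_r$ before and after the update in round $t$. By (F2),
$$\sum_tq_t\|f_{r,t}\|_{\Sigma_t}^2\le r^2\sum_tf^\top\big[(V_{r,t}^-)^{-1}-V_{r,t}^{-1}\big]f\le r.$$
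Because $q_t\ge N/T$, this gives $\sum_tb_{r,t}\le T$. The same holds for $r=2N$, since $\|f\|_{\Sigma_t}\le1$ by (1). So (6) sums to at most $26v^2T$. Together with (5), the total squared error is at most $C\eta v^2T=C\rho^2/N$. ∎

### B.2 Regret bound (Proof of Theorem 2)

Restricting to $\mathcal X_{\lambda_t}$ costs at most $1/T$ per round. Let $\Delta_N=\rho/N$, and consider an elimination at level $N$ with error $e=e_{t,N}$.

The best action in $\mathcal A$ survives unless $e>\Delta_N/2$, and in any case the best value drops by at most $2e$. The drop is therefore at most $4e^2/\Delta_N$. Moreover, every survivor is within $\Delta_N+2e\le2\Delta_N+e^2/\Delta_N$ of the best value before the elimination.

Hence a round that ends at level $N$ has regret at most
$$\frac1T+\frac{4\rho}N+4\sum_{N'<N}\frac{e_{t,N'}^2}{\Delta_{N'}}.$$
For $N=1$ this holds because the regret of a round is at most $2$.

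By Theorem 1, the expected number of rounds ending at level $N$ is at most $N+T\cdot N/T=2N$. The same theorem gives $\mathbb E\sum_te_{t,N}^2/\Delta_N\le C\rho$. Summing over the $\ell$ levels yields $R_T\le C\ell\rho$. ∎

## C Lower bound (Proof of Theorem 3)

We hide one random peak in each of many tasks. For a general kernel, a peak meant for one task also changes the others. We control this interference through the global optimality of a design.

### C.1 An extremal design

Write $\phi_{\lambda,x}\in\mathcal H$ for the features, and put
$$|u|_\lambda=\max_x|u(\lambda,x)|,\qquad \alpha=\frac{\gamma}{4\sqrt T}.$$
Choose a finite $\Lambda_0\subseteq\Lambda$ that carries a design of cost at most $\sqrt T$ with log-determinant at least $\gamma/2$. Among designs on $\Lambda_0$ with all $w_\lambda\le T$, let $\mu$ maximize
$$\operatorname{ld}(S(\mu))-\alpha|\mu|.$$
A maximizer exists by weak compactness and continuity of the features. The maximum is at least $\gamma/4$.

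Let $S_\lambda$ be the contribution of task $\lambda$ to $S(\mu)$, and set
$$V=I+S(\mu),\qquad g_\lambda=\max_x\|\phi_{\lambda,x}\|_{V^{-1}}^2 .$$
Call $\lambda$ *active* if $w_\lambda>0$. Moving mass within an active task, and rescaling its mass, give the first-order conditions
$$\|\phi_{\lambda,x}\|^2_{V^{-1}}=g_\lambda\ \text{ for $\mu_\lambda$-almost all }x,\qquad g_\lambda\ge\frac\alpha{2\sqrt{w_\lambda}}. \tag{7}$$
The inequality is an equality if $w_\lambda<T$.

For each active task, independently draw $X_\lambda\sim\mu_\lambda/w_\lambda$ and $\sigma_\lambda\in\{0,1,-1\}$, the latter with probabilities $\frac12,\frac14,\frac14$. Define the peak
$$u_\lambda=\sigma_\lambda V^{-1}\phi_{\lambda,X_\lambda}/g_\lambda .$$
It is centred, and $u_\lambda(\lambda,X_\lambda)=\sigma_\lambda$. Moreover,
$$\|u_\lambda\|_V^2\le\frac1{g_\lambda},\qquad |u_\lambda|_{\lambda'}\le\sqrt{\frac{g_{\lambda'}}{g_\lambda}},\qquad C_\lambda:=\mathbb E\,u_\lambda u_\lambda^\top=\frac{V^{-1}S_\lambda V^{-1}}{2w_\lambda g_\lambda^2}. \tag{8}$$

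The non-degeneracy hypothesis is used only to show that
$$\mathbb E\max_xu_\lambda(\lambda,x)\ge1/8. \tag{9}$$
The maximum is $0$ if $\sigma_\lambda=0$ and $1$ if $\sigma_\lambda=1$. If $\sigma_\lambda=-1$ and there is a null action, it is nonnegative, and (9) follows.

Suppose instead that $\gamma\ge12\sqrt{\kappa T}$. By (7) and $g_\lambda\le\kappa$, we have $w_\lambda g_\lambda\ge\alpha^2/(4\kappa)\ge2$. The mean $\bar\phi=\mathbb E\phi_{\lambda,X_\lambda}$ satisfies $w_\lambda\bar\phi\bar\phi^\top\preceq V$. Given $\sigma_\lambda=-1$, bound the maximum below by the average over $x\sim\mu_\lambda/w_\lambda$. That average has expectation
$$-\|\bar\phi\|_{V^{-1}}^2/g_\lambda\ge-1/(w_\lambda g_\lambda)\ge-1/2,$$
and (9) follows again.

### C.2 Controlling interference

**Lemma 2.** *Let $\lambda\in\Lambda_0$ have $w_\lambda\le T/2$. Let $U$ be a random element of $\mathcal H$ with $\mathbb E\,UU^\top\preceq\theta V^{-1}$. Then*
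$$\mathbb E|U|_\lambda^2\le C\big(\alpha T^{-1/2}\,\mathbb E\|U\|_V^2+L^2\alpha^2\theta\big).$$

*Proof.* Put $\tilde\phi_x=V^{-1/2}\phi_{\lambda,x}$ and $\tilde U=V^{1/2}U$. Let $0<t\le T/2$, and let $\pi$ be a probability measure on $\mathcal X$. Adding $t\pi$ to $\mu_\lambda$ is feasible and raises the cost by at most $\sqrt t$. Optimality of $\mu$ therefore gives
$$\log\det Y\le\alpha\sqrt t,\qquad\text{where } Y=I+t\int\tilde\phi_x\tilde\phi_x^\top\,d\pi.$$
Choose $\pi$ to maximize $\log\det Y$. Its first-order condition and (F2) give, for all $x$,
$$t\|\tilde\phi_x\|_{Y^{-1}}^2\le\operatorname{tr}[(Y-I)Y^{-1}]\le\alpha\sqrt t.$$
Let $E(t)$ be the span of the eigenvectors of $Y$ with eigenvalue at least $e$. Then
$$\dim E(t)\le\alpha\sqrt t,\qquad \operatorname{dist}(\tilde\phi_x,E(t))^2\le e\alpha/\sqrt t\quad\text{for all }x.$$

Put $t_j=4^{-j}T/2$, and let $P_j$ project onto $\sum_{i\ge j}E(t_i)$. These spaces are nested, and $\operatorname{rank}P_j\le2\alpha\sqrt{t_j}$. In particular, at most $2L$ of the $P_j$ are nonzero. Telescoping gives
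$$U(\lambda,x)=\langle(I-P_0)\tilde\phi_x,\tilde U\rangle+\sum_{j\ge0}\langle(I-P_{j+1})\tilde\phi_x,P_j\tilde U\rangle.$$
The square of the first term is at most $e\alpha\sqrt{2/T}\,\|U\|_V^2$. The maximum over $x$ of the $j$-th summand in absolute value has second moment at most
$$\frac{e\alpha}{\sqrt{t_{j+1}}}\cdot\theta\operatorname{rank}P_j\le4e\alpha^2\theta.$$
Minkowski's inequality completes the proof. ∎

**Lemma 3.** *There are a set $J$ of $M$ active tasks, with $1\le M\le T$, and numbers $w,g>0$ such that:*

*(a) $w_\lambda\ge w$ and $g\le g_\lambda\le2g$ for every $\lambda\in J$;*

*(b) $M^2w\le T$ and $Mwg\ge c\gamma/L^4$;*

*(c) $\mathbb E|U_\lambda|_\lambda^2\le10^{-4}$ for every $\lambda\in J$, where $U_\lambda=\sum_{\lambda'\in J\setminus\{\lambda\}}u_{\lambda'}$.*

*Proof.* If some $w_\lambda\ge T/2$, take $J=\{\lambda\}$, $w=w_\lambda$ and $g=g_\lambda$. Then $wg\ge\gamma/12$ by (7), and we are done. Assume from now on that all $w_\lambda<T/2$, so that $w_\lambda g_\lambda=\alpha\sqrt{w_\lambda}/2$.

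First, $|\mu|\ge\sqrt T/L$. This is clear if $|\mu|>\sqrt T$. Otherwise $\|S(\mu)\|\le\kappa T$. Since $\log(1+z)\le2Lz/(1+z)$ on $[0,\kappa T]$,
$$\gamma/4\le\operatorname{ld}(S(\mu))\le2L\sum_\lambda w_\lambda g_\lambda=L\alpha|\mu|,$$
which proves the claim.

Second, $\sqrt{w_\lambda}\ge1/\alpha$ for every active task. Indeed, replace $\mu_\lambda$ by $(1+z)\mu_\lambda$. The second derivative of the objective at $z=0$ is nonpositive, so
$$\frac{\alpha\sqrt{w_\lambda}}4\le\operatorname{tr}[(V^{-1}S_\lambda)^2]\le(w_\lambda g_\lambda)^2=\frac{\alpha^2w_\lambda}4.$$

The values $\sqrt{w_\lambda}$ thus fall into at most $2L$ dyadic classes. Hence there are $a\ge1/\alpha$ and a class $J_0$ of $M_0$ tasks such that
$$\sqrt{w_\lambda}\in[a,2a)\ \text{ for }\lambda\in J_0,\qquad M_0a\ge\sqrt T/(4L^2).$$
Put $w=a^2$ and $g=\alpha/(4a)$. Then (a) holds on $J_0$. Let $M_1=\lfloor c_1\sqrt T/(aL^4)\rfloor$, for a small constant $c_1\le1/4$.

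If $M_1\le1$, take $J$ to be any one task in $J_0$. Then $a\ge c_1\sqrt T/(2L^4)$ and $wg=\alpha a/4$, so (b) holds. Condition (c) is trivial.

Otherwise, choose a uniformly random subset $J_1\subseteq J_0$ of size $M_1$. Given $\lambda\in J_1$, each other task is included with probability at most $M_1/M_0\le4c_1/L^2$. By (8), the sum $U$ of the other peaks in $J_1$ satisfies
$$\mathbb E\,UU^\top\preceq\frac{8c_1}{L^2\alpha^2}V^{-1},\qquad \mathbb E\|U\|_V^2\le\frac{M_1}g\le\frac{4c_1\sqrt T}\alpha.$$
Lemma 2 gives $\mathbb E|U|_\lambda^2\le Cc_1$, which is at most $10^{-4}/2$ for small $c_1$.

Consequently, for some realization of $J_1$, at least half of its tasks satisfy the bound in (c). Let $J$ consist of these tasks. By Jensen's inequality, deleting independent centred summands preserves the bound. Finally,
$$c_1\sqrt T/(4L^4)\le Ma\le\sqrt T.$$
This gives (b), and also $M\le\alpha\sqrt T\le T$. ∎

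### C.3 Regret under the prior

Draw the tasks independently and uniformly from $J$, and use standard Gaussian noise. Independently, draw
$$f=\beta\sum_{\lambda\in J}u_\lambda,\qquad \beta=c_2L^{-2}\sqrt{\gamma/T},$$
where $c_2$ is a small constant. Put $\zeta=\beta^2T/(Mwg)$. By Lemma 3(b), $\zeta\le Cc_2^2$.

**The peaks are hard to find.** Fix an algorithm and condition on the task sequence. Write $\phi_t=\phi_{\lambda_t,x_t}$. Let $\mathbb P$ be the joint law of the peaks and the history. Let $\mathbb Q_\lambda$ be their joint law when the observations are generated by $f-\beta u_\lambda$.

Under $\mathbb Q_\lambda$, the history is independent of $u_\lambda$. It has the same law as under $\mathbb P(\,\cdot\mid\sigma_\lambda=0)$, and $\mathbb P(\sigma_\lambda=0)=1/2$. Hence
$$\mathrm{KL}(\mathbb Q_\lambda\|\mathbb P)=\frac{\beta^2}2\,\mathbb E_{\mathbb Q_\lambda}\sum_t\phi_t^\top C_\lambda\phi_t\le\beta^2\,\mathbb E_{\mathbb P}\sum_t\phi_t^\top C_\lambda\phi_t.$$
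By (8) and Lemma 3(a), we have $\sum_{\lambda\in J}C_\lambda\preceq V^{-1}/(2wg^2)$ and $\|\phi_t\|_{V^{-1}}^2\le2g$. The divergences therefore sum to at most $\zeta M$. By Pinsker's inequality, the total variation distances $d_\lambda$ between $\mathbb Q_\lambda$ and $\mathbb P$ satisfy $\sum_\lambda d_\lambda^2\le\zeta M/2$.

**Missing them causes regret.** In a round with task $\lambda$, the regret is at least
$$\beta\Big[\max_xu_\lambda(\lambda,x)-u_\lambda(\lambda,x_t)-2|U_\lambda|_\lambda\Big].$$
The variable $u_\lambda(\lambda,x_t)$ lies in $[-1,1]$ and has mean zero under $\mathbb Q_\lambda$. By (9) and Lemma 3(c), the expected regret of the round is at least $\beta(1/10-2d_\lambda)$.

Let $n_\lambda$ count the rounds with task $\lambda$. Since $M\le T$, we have $\mathbb E\sum_\lambda n_\lambda^2\le2T^2/M$. Cauchy–Schwarz gives $\mathbb E\sum_\lambda n_\lambda d_\lambda\le T\sqrt\zeta$. The regret averaged over the prior is therefore at least
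$$\beta T\big(1/10-2\sqrt\zeta\big). \tag{10}$$

**Most draws satisfy (1).** Let $\mathcal B$ be the event that $\|f\|_{\mathcal H}>1$ or $\max_{\lambda\in J}|f|_\lambda>1$. By (8) and Lemma 3(b),
$$\mathbb E\|f\|_{\mathcal H}^2\le\beta^2M/g=\zeta M^2w/T\le\zeta.$$
For $\lambda\in J$, we have $\mathbb E|f|_\lambda^2\le(1.01\beta)^2$, and each summand of $f$ has $|\cdot|_\lambda$ at most $\sqrt2\beta$. Applying (F4) with $p=2L$ gives
$$\mathbb E\max_{\lambda\in J}|f|_\lambda\le M^{1/p}\,Cp\beta\le Cc_2.$$
Thus $\mathbb P(\mathcal B)\le\zeta+Cc_2$.

The regret of round $t$ is at most $2|f|_{\lambda_t}$. By Cauchy–Schwarz, $\mathcal B$ contributes at most $3\beta T\sqrt{\mathbb P(\mathcal B)}$ to the average regret. For small $c_2$, subtracting this from (10) leaves at least $\beta T/20$. So some $f$ satisfying (1) has regret at least $\beta T/20$ under the random tasks, and hence also under some fixed task sequence. ∎

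## D Inter-task structure

### D.1 Comparison with the usual gain (Proof of Lemma 1)

Set $Y_0=I$. Among the features of the tasks used by $\mu$, choose $\Phi_t$ to maximize $\operatorname{tr}(\Phi^\top Y_{t-1}^{-1}\Phi)$, and put $Y_t=Y_{t-1}+\Phi_t\Phi_t^\top$. Then
$$\operatorname{ld}(S(\mu))\le\log\det Y_T+\operatorname{tr}[Y_T^{-1}S(\mu)]\le\log\det Y_T+\sum_{t\le T}\operatorname{tr}(\Phi_t^\top Y_{t-1}^{-1}\Phi_t).$$
Since $z\le2\log(1+z)$ on $[0,1]$, the right side is at most $3\log\det Y_T\le6\gamma_T$. ∎

### D.2 Reduction to equal masses

Let $m=1$. Let $G(M)$ be the supremum of $\operatorname{ld}(S(\mu))$ over designs with at most $M$ tasks, each of mass at most $T/M^2$. We claim that
$$\gamma_T^\star\le1+CL\sup_MG(M). \tag{11}$$
In a design of cost at most $\sqrt T$, the $i$-th largest mass is at most $T/i^2$. The tasks with $i>\lceil\kappa T\rceil$ contribute trace at most $1$. Split the others into the groups $M\le i<2M$, for $M=1,2,4,\dots$. Subadditivity gives (11).

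### D.3 ICM kernels (Proof of Corollary 1)

The features have the form $\psi_\lambda\otimes\varphi_x$, where $\langle\psi_\lambda,\psi_{\lambda'}\rangle=B_{\lambda\lambda'}$ and $\langle\varphi_x,\varphi_{x'}\rangle=k(x,x')$.

**Lower bound on $\gamma_T^\star$.** Give each task in a set $J$ of size $j$ the same measure, of mass $T/j^2$ and with single-task operator $A$. Let $\xi_1,\dots,\xi_j$ be the eigenvalues of $B_{JJ}$. Convexity of $z\mapsto\log(1+e^z)$ gives
$$\operatorname{ld}(S(\mu))=\sum_{i\le j}\operatorname{ld}(\xi_iA)\ge j\operatorname{ld}\big(\det(B_{JJ})^{1/j}A\big).$$
Hence $\gamma_T^\star\ge\Psi_T$.

**Upper bound on $\gamma_T^\star$.** Take a design from the definition of $G(M)$. Apply Gram–Schmidt to its vectors $\psi_\lambda$, always choosing the largest residual. The squared pivots decrease, and the product of the first $j$ is a principal minor. So the $j$-th squared pivot is at most $\delta_j$.

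For each power of two $j\le M$, let $P_j$ project onto the Gram–Schmidt directions $j,\dots,2j-1$. Then $\|P_j\psi_\lambda\|^2\le\delta_j$. Embed the range of $P_j$ in $\mathbb R^j$, and average the corresponding diagonal block of $S(\mu)$ over the orthogonal group of $\mathbb R^j$. The average is $I_j\otimes A_j$, where $A_j$ is a single-task operator of mass
$$\frac1j\sum_\lambda w_\lambda\|P_j\psi_\lambda\|^2\le\frac{T\delta_j}{jM}\le\frac{T\delta_j}{j^2}.$$
By concavity, the block has log-determinant at most $j\,h(T\delta_j/j^2)$. Only $M\le\lceil\kappa T\rceil$ occur in the proof of (11), so there are $O(L)$ blocks. Fischer's inequality and that proof give $\gamma_T^\star\le1+CL^2\Psi_T$. Theorem 2 gives the upper bound on the regret.

**Lower bound on the regret.** Choose $x_0$ with $\varphi_{x_0}\ne0$, and restrict to functions that vanish on $\Lambda\times\{x_0\}$. This subspace has kernel $B_{\lambda\lambda'}k_0(x,x')$, where the features of $k_0$ are the projections of the $\varphi_x$ orthogonal to $\varphi_{x_0}$. For this kernel, $x_0$ is a null action.

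The rank assumption gives $\kappa_0:=\max_xk_0(x,x)\in(0,1]$. Let $h_0$ be the single-task gain of $k_0$. Then
$$h(w)\le\log(1+w)+h_0(w),\qquad h_0(w)\ge\log(1+\kappa_0w)\ge\kappa_0\log(1+w),$$
where the first bound is Fischer's inequality. Thus $h_0\ge\kappa_0h/2$, and the restricted kernel has shared gain at least $\kappa_0\Psi_T/2$. That gain is also at least $1$ when $T\ge2/\kappa_0$. Theorem 3 completes the proof. ∎

### D.4 Matérn kernels (Proof of Corollary 2)

Here constants may depend on the kernel. On $[0,1]^D$, the Matérn kernel has $\gamma_T=\Theta(T^{D/(2\nu+D)})$ (Janz et al., 2026). By Lemma 1 and the trace bound, its gain satisfies $h_D(w)\le Cw^{D/(2\nu+D)}$ for all $w>0$.

Put $D=d+p$. Treating the tasks first separately and then jointly gives
$$G(M)\le C\min\Big\{M(T/M^2)^{\frac d{2\nu+d}},\ (T/M)^{\frac D{2\nu+D}}\Big\}.$$
If $2\nu\le d$, the first term is at most $T^{d/(2\nu+d)}$. If $2\nu>d$, the first term increases in $M$ and the second decreases. Both equal $T^{D/(2\nu+d+2p)}$ at $M=T^{p/(2\nu+d+2p)}$. The upper bounds now follow from (11) and Theorem 2.

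For the lower bounds, restrict to functions that vanish on $\Lambda\times\{0\}$, so that $0$ is a null action. Divide $[0,1]^D$ into $n^D$ cubes. In the cube with centre $z$, place a rescaled copy $\chi_z$ of a fixed smooth bump, supported in the interior and with $\chi_z(z)=1$.

For integer $s\ge0$, disjointness of the supports gives
$$\Big\|\sum_za_z\chi_z\Big\|_{H^s}^2\le Cn^{2s-D}\|a\|_2^2.$$
Interpolation extends this to real $s\ge0$. The RKHS norm is equivalent to that of $H^{\nu+D/2}$ (Wendland, 2005). So any values $a$ at the centres can be interpolated with squared norm at most $Cn^{2\nu}\|a\|_2^2$. Equivalently, the Gram matrix of the restricted kernel on the centres is at least $cn^{-2\nu}I$.

Give each of the $n^p$ grid tasks mass $Tn^{-2p}$, spread evenly over its $n^d$ centres. Alternatively, give one grid task mass $T$, spread in the same way. Both designs have cost $\sqrt T$. Their log-determinants are at least
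$$n^D\log\big(1+cTn^{-2\nu-d-2p}\big)\qquad\text{and}\qquad n^d\log\big(1+cTn^{-2\nu-d}\big).$$
Choose $n\asymp T^{1/(2\nu+d+2p)}$ and $n\asymp T^{1/(2\nu+d)}$, respectively, and apply Theorem 3. ∎

### D.5 Dimension-free linear bandits (Proof of Corollary 3)

A single task of mass $w$ has an operator of rank at most $K$ and trace at most $w$. Its log-determinant is therefore at most $K\log(1+w/K)\le\sqrt{Kw}$. Remark 2 gives $\gamma_T^\star\le\sqrt{KT}$, and Theorem 2 gives the upper bound.

For the lower bound, restrict to tasks that contain the zero vector. Take $M=\lfloor\sqrt{T/K}\rfloor$ such tasks whose other $M(K-1)$ vectors are orthonormal. Unit mass on each of these vectors costs at most $\sqrt T$, and gives log-determinant
$$M(K-1)\log2\ge c\sqrt{KT}.$$
The shared gain of this family is also at least $\log(1+T)\ge1$. Theorem 3 completes the proof. ∎
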